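\documentclass[letterpaper]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\GSN}{\mathrm{GSN}}
\newcommand{\emb}{\mathrm{emb}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}

\title{When Does Another Substructure Improve\\ Graph Neural Network Expressivity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Substructure Networks (GSN) attach subgraph counts to vertices or edges before message passing. Bouritsas et al.\ proved that every pattern other than a star takes such a network beyond the Weisfeiler-Leman (WL) test. We determine how far beyond. For every pattern $F$ and every level of the WL hierarchy, we find the least $k$ for which the counts of all patterns with at most $k$ vertices make $F$ redundant. Below this threshold, $F$ strictly improves every collection of patterns. For message passing and a non-star $F$, the threshold is $|F|$ or $|F|-1$ with vertex counts. With edge counts it has a closed formula and can be as small as $|F|/2+1$. For edge counts of any collection of cycles, cliques or other patterns without a separating vertex or edge, we also find all motif parameters that the network determines and list all redundant patterns. Finally, patterns with $n-O(n/\log n)$ vertices do not suffice for universality on $n$-vertex graphs.
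\end{abstract}

\section{Introduction}

Message passing Graph Neural Networks (GNNs) cannot distinguish more graphs than the Weisfeiler-Leman test \cite{xu,morris}. A widely used remedy is to supply precomputed structural features. The Graph Substructure Networks of Bouritsas, Frasca, Zafeiriou and Bronstein \cite{gsn} count small patterns at each vertex (GSN-v) or at each edge (GSN-e). Their main theorem \cite[Theorem 3.1]{gsn} states that one pattern suffices to surpass 1-WL, provided that it is not a star or, for induced counts, that it has at least three vertices. Neuen \cite{neuen} and Lanzinger and Barcel\'o \cite{lb} later found the patterns that each higher level of the WL hierarchy fails to count.

These results compare against a test that has no structural features. In practice a pattern is added to a network that already has some, and message passing can combine them to recover counts that it was never given. This raises three questions: (a) Which patterns cannot be replaced by smaller ones? (b) What does a network with selected cycles or cliques count? (c) How large must the patterns be before nothing is left to gain?

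We answer (a) exactly, for all connected patterns, both variants and all levels of the hierarchy (Theorem~\ref{thm:main}). The theorem of \cite{gsn} is the smallest case. We answer (b) exactly for GSN-e (Theorem~\ref{thm:solid}), and (c) up to a factor $1-o(1)$ (Theorem~\ref{thm:univ}).

\section{Preliminaries}

Input graphs are finite, simple and unlabelled, and $|X|$ is the number of vertices of $X$. A \emph{pattern} is a connected graph, a \emph{collection} is a finite set of patterns, and $\cG_k$ consists of all patterns with at most $k$ vertices. The path $P_n$ has $n$ vertices. We regard $K_1$ and $K_2$ as stars.

\subsection{Homomorphisms \& embeddings}

Two choices are fixed throughout. The first is the \emph{variant} $j\in\{1,2\}$: a \emph{root} of a graph is a vertex if $j=1$ and an ordered edge if $j=2$. The second is the \emph{mode}: an \emph{embedding} is an injective homomorphism in subgraph mode, and must also preserve non-adjacency in induced mode. Statements hold for all four choices unless we say otherwise.

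Let $\hom_X(G)$ and $\emb_X(G)$ count homomorphisms and embeddings $X\to G$. The rooted counts $\hom_{X,R}(G,\bu)$ and $\emb_{X,R}(G,\bu)$ require that the root $R$ is sent to the root $\bu$. Write $X'\prec X$ if $X'$ has fewer vertices, or equally many vertices and more edges. For connected $X$, the families $\hom_X$ and $\emb_X$ are two bases of the rational vector space of \emph{motif parameters}, and the change of basis is unitriangular with respect to $\prec$ \cite{lovasz,cdm}. Explicitly,
\begin{align}
\emb_F&=\textstyle\sum_\pi \mu(\pi)\hom_{F/\pi} &&\text{(subgraph mode)},\label{eq:sub}\\
\emb_F&=\textstyle\sum_A(-1)^{|A|}\hom_{F+A}+\text{ terms with fewer vertices} &&\text{(induced mode)}.\label{eq:ind}
\end{align}
Here $A$ ranges over sets of non-edges, $\pi$ ranges over partitions into independent sets, and $\mu(\pi)\ne0$ has sign $(-1)^{|F|-|\pi|}$. Thus no \emph{quotient} $F/\pi$ cancels in \eqref{eq:sub}. The same statements hold for rooted and for vertex-coloured graphs. The \emph{support} of a motif parameter consists of the graphs in its $\hom$-expansion.

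\subsection{Weisfeiler-Leman tests with structural features}

For a collection $\cH$, label each root $\bu$ of $G$ by its \emph{features} $(\emb_{H,R}(G,\bu))_{H\in\cH,R}$. Up to constant factors, these are the orbit counts of GSN-v for $j=1$ and of GSN-e for $j=2$. Edges are ordered, as in \cite[Appendix A.4]{gsn}.

Let $\GSN^d_\cH$ be the $d$-dimensional Folklore WL test ($d$-FWL) run on this labelled graph. The case $\GSN_\cH=\GSN^1_\cH$ is colour refinement with features, which has the distinguishing power of GSN. Note that $\GSN^d_{\cG_2}$ is equivalent to plain $d$-FWL. A test \emph{counts} $f$ if it distinguishes all graphs with different values of $f$. A pattern $F$ is \emph{redundant} for $\GSN^d_\cH$ if $\GSN^d_{\cH\cup\{F\}}$ distinguishes no further pairs.

We use two standard facts about labelled graphs.
\begin{itemize}
\item[(W1)] Two graphs are $d$-FWL equivalent if and only if Duplicator wins the bijective game with $d+1$ pairs of pebbles \cite{cfi,hella}. In each round Spoiler lifts a pair, Duplicator chooses a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. The pebbles must always define a label-preserving partial isomorphism.
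\item[(W2)] Let $X$ have treewidth at most $d$. Weight each homomorphism from $X$ by a product of functions of the labels of the image vertices and edges. The total weight is the same in equivalent graphs. The rooted totals agree at $\bu$ and $\bu'$ whenever $(\bu,\bu')$ is a winning position for Duplicator (\cite{dvorak}; see \cite{lb} for labelled graphs).
\end{itemize}

\subsection{Cells \& pages}

A \emph{small clique} is a clique with at most $j$ vertices. A connected graph with at least three vertices is \emph{solid} if deleting the vertices of a small clique never disconnects it. For $j=1$ this means 2-connected. Cycles, cliques on at least three vertices and 3-connected graphs are solid in both variants.

A \emph{cell} of a connected graph $X$ is a maximal induced solid subgraph. For a cell $B$ and a root $R$ in $B$, let $D(B,R)$ be the component of $X-R$ containing $B-R$. The subgraph induced by $R\cup D(B,R)$ is a \emph{page} of $B$. The following facts come from the usual decomposition along clique separators \cite{tarjan}.

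\begin{lemma}\label{lem:cells}
Let $X$ be connected.
\begin{itemize}
\item[(a)] If $X$ is obtained by gluing $X_1$ and $X_2$ along a small clique, its cells are those of $X_1$ and of $X_2$.
\item[(b)] Two cells share at most $j$ vertices. If $B$ is a cell and $C$ is a component of $X-B$, the neighbourhood $\cN(C)$ is a small clique. If all cells have treewidth at most $d\ge1$, so does $X$.
\item[(c)] For every root $K$ of $X$ and every cell $B$, some root $R$ in $B$ satisfies $D(B,R)\cap K=\emptyset$.
\end{itemize}
\end{lemma}
\begin{proof}
An induced solid subgraph cannot meet both sides of a small clique separator, which gives (a). A non-solid graph with at least three vertices splits as in (a), and (b) follows by induction. For (c), take $R=K$ if $K\subseteq B$. Otherwise $K\subseteq C\cup\cN(C)$ for a component $C$ of $X-B$, and any $R\supseteq\cN(C)$ works.
\end{proof}

\section{The Gain from a Substructure}

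\subsection{How powerful is one more pattern?}

Fix $d\ge1$ and call a cell \emph{heavy} if its treewidth exceeds $d$. For $d=1$ every cell is heavy. In subgraph mode, define
\[
\kappa_d(F)=\text{the largest order of a page of a heavy cell of a quotient of }F,
\]
with $\kappa_d(F)=0$ if there is no such cell. In induced mode, let $\kappa_d(F)=|F|$ if $|F|>d+1$, and $\kappa_d(F)=0$ otherwise.

\begin{theorem}\label{thm:main}
Let $F$ be a pattern, $d\ge1$ and $k\ge2$.
\begin{itemize}
\item[(i)] If $\kappa_d(F)>k$, then $\GSN_{\{F\}}$ distinguishes two graphs that $\GSN^d_{\cG_k}$ does not. Hence $\GSN^d_{\cH\cup\{F\}}$ is strictly more powerful than $\GSN^d_\cH$ for every $\cH\subseteq\cG_k$.
\item[(ii)] If $\kappa_d(F)\le k$, then $F$ is redundant for $\GSN^d_{\cG_k}$.
\end{itemize}
\end{theorem}

For message passing the threshold can be read directly from $F$ (proof in Appendix~\ref{app:kappa}). Let $\comp$ denote the number of components, and let $e^\circ$ be the set of ends of an edge $e$ that are not leaves.

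\begin{proposition}\label{prop:kappa}
In subgraph mode, stars have $\kappa_d=0$. Let $F$ be any other pattern and $n=|F|$.
\begin{itemize}
\item[(a)] For GSN-v, $\kappa_1(F)=n$ if some vertex is neither a leaf nor a cut vertex, and $\kappa_1(F)=n-1$ otherwise.
\item[(b)] For GSN-e, $\kappa_1(F)=n+1-\min_{e}\comp(F-e^\circ)\ \ge\ n/2+1$.
\item[(c)] For every $d$, either $\kappa_d(F)=0$ or $\kappa_d(F)\ge\sqrt n/3$.
\end{itemize}
\end{proposition}

Taking $d=1$ and $k=2$ recovers \cite[Theorem 3.1]{gsn}. In general, a collection of patterns with at most $k$ vertices is strictly improved by \emph{every} non-star with at least $k+2$ vertices in GSN-v, and with at least $2k-1$ vertices in GSN-e. Both bounds are optimal for all $k\ge3$. The extremal examples are $P_{k+1}$ and the double star with $k-2$ leaves at each centre.

Theorem~\ref{thm:main} rests on the following description of what can be counted (proof in Appendix~\ref{app:count}). Its case $k=2$ is the characterisation of \cite{neuen,lb} for connected unlabelled patterns.

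\begin{theorem}\label{thm:count}
For $k\ge2$, $\GSN^d_{\cG_k}$ counts a motif parameter $f$ if and only if every heavy cell of every graph in the support of $f$ has a page with at most $k$ vertices.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) is proved in Appendix~\ref{app:count}. For (i), we turn rooted counts into unrooted ones. Fix $N>\max(k,|F|)$. For a rooted pattern $(X,R)$ with at most $N$ vertices, let $X^+$ be obtained by attaching a pendant path with $iN$ edges to the $i$-th vertex of $R$, for each $i\le j$. If $X$ has a cycle, then $X^+$ determines $(X,R)$: the tip of the $i$-th path is the only leaf whose distance from the union of the cycles lies in $[iN,(i+1)N)$.

Let $W_\ell(u)$ count walks of length $\ell$ from $u$. For every root $R_F$ of $F$, $\GSN_{\{F\}}$ counts
\begin{equation}\label{eq:mark}
f(G)=\sum_{\bu}\emb_{F,R_F}(G,\bu)\prod_{i\le j}W_{iN}(u_i).
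\end{equation}
Its expansion arises from that of $\emb_{F,R_F}$ by replacing each $\hom_{X,R}$ with $\hom_{X^+}$.

Choose a graph $X$, a heavy cell $B$ and a root $R$ in $B$ whose page has more than $k$ vertices. Here $X$ is a quotient of $F$ in subgraph mode and is $K_{|F|}$ in induced mode. By \eqref{eq:sub} and \eqref{eq:ind}, $(X,R)$ occurs in the expansion of some $\emb_{F,R_F}$, so $X^+$ is in the support of the corresponding $f$. In $X^+$ the page of $B$ at $R$ is unchanged, and every other page of $B$ contains one of the new paths. By Theorem~\ref{thm:count}, $\GSN^d_{\cG_k}$ does not count $f$.
\end{proof}

\runin{Universality.} Bouritsas et al.\ showed that the Reconstruction Conjecture would make patterns with $n-1$ vertices sufficient to distinguish all $n$-vertex graphs \cite[Corollary 3.2]{gsn}. Whether or not the conjecture holds, this size cannot be reduced by a constant factor (proof in Appendix~\ref{app:univ}).

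\begin{theorem}\label{thm:univ}
There is a constant $c$ such that, for every $d$ and all sufficiently large $n$, some two non-isomorphic $n$-vertex graphs are not distinguished by $\GSN^d_{\cG_k}$ for any $k\le n-cn/\log n$.
\end{theorem}

\runin{GSN-v vs GSN-e.} Edge counts are at least as expressive as vertex counts of the same patterns \cite[Theorem 3.3]{gsn}. The inclusion is strict whenever either variant surpasses 1-WL, and no further vertex counts close the gap.

\begin{corollary}
Let $F$ be a non-star in subgraph mode, or have at least three vertices in induced mode. For every collection $\cH$, GSN-e with the single pattern $F$ distinguishes two graphs that GSN-v with $\cH$ does not.
\end{corollary}
\begin{proof}
Choose $k\ge2$ with $\cH\subseteq\cG_k$. For $j=2$, the expansion of some $\emb_{F,R_F}$ contains a graph $(X,R)$ whose root edge lies on a cycle. GSN-e counts the parameter \eqref{eq:mark}, whose support contains $X^+$. Now take $j=1$. Every page of the cell of $X^+$ containing $R$ includes one of the two long paths, so Theorem~\ref{thm:count} applies.
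\end{proof}

\subsection{How to extend a collection of cycles or cliques?}

The collections used in practice are much smaller than $\cG_k$, and a new pattern may be smaller than those already present. For edge counts of solid patterns we settle this case as well. In this subsection $j=2$ and $d=1$.

Call a homomorphism from $X$ \emph{admissible} if it is an embedding on every cell, and let $t_X(G)$ count admissible maps $X\to G$. Sorting maps by their images shows that $t_X-\emb_X$ is a combination of $\emb_{X'}$ with $X'\prec X$. In subgraph mode all these $X'$ have fewer vertices. So the $t_X$ form a third basis of the motif parameters, and likewise for rooted counts. For example, in subgraph mode
\[
\emb_{P_4}=t_{P_4}-2t_{P_3}-t_{K_3}+t_{K_2}.
\]
A \emph{contact} of a cell is a vertex of it with a neighbour outside it. A pattern is an \emph{$\cH$-tree} if each of its cells is isomorphic to a member of $\cH$ and has all its contacts within one edge. These are edge analogues of the pattern trees of \cite{barcelo}.

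\begin{theorem}\label{thm:solid}
Let $\cH$ be any collection of solid patterns, and consider GSN-e with $\cH$.
\begin{itemize}
\item[(i)] It counts a motif parameter if and only if only $\cH$-trees occur in its $t$-expansion.
\item[(ii)] In subgraph mode, the redundant patterns are exactly the members of $\cH$, the stars, and $P_4$ if $K_3\in\cH$. In induced mode they are exactly the members of $\cH$, $K_1$, $K_2$, and $P_3$ if $K_3\in\cH$.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:inv} and~\ref{app:solid}. In particular, a solid pattern is counted only if it belongs to $\cH$. One solid collection is therefore at least as powerful as another only if it contains it. The case $\cH=\emptyset$ of (ii) is again the theorem of \cite{gsn} for GSN-e.

\section{Related Work}

\noindent\textbf{WL hierarchy.} The theorem of \cite{gsn} builds on the counting limitations of 1-WL found in \cite{arvind,chen}. Neuen \cite{neuen} and Lanzinger and Barcel\'o \cite{lb} showed that $d$-FWL counts a motif parameter exactly when its support has treewidth at most $d$. Since $(k-1)$-FWL computes the features of $\cG_k$, their results already imply the induced mode of Theorem~\ref{thm:main}, which we include for completeness. In subgraph mode this comparison applies only to patterns with a quotient of treewidth at least $k$. For $k\ge3$ it misses, for example, all double stars.

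Our lower bound in Theorem~\ref{thm:count} follows their method. It uses the graphs of Cai, F\"urer and Immerman \cite{cfi} in Roberson's form \cite{roberson}, and Seppelt's product argument \cite{seppelt}. Zhang et al.\ \cite{zhang} use related methods for other architectures. What we add is the treatment of the features through pages, and the resulting thresholds.

\runin{Choosing patterns.} Barcel\'o et al.\ \cite{barcelo} characterised message passing with vertex-level \emph{homomorphism} counts by pattern trees. This gives the sufficiency in Theorem~\ref{thm:count} for $j=d=1$. They also posed the pattern selection problem and gave sufficient conditions in each direction. Neuen and Seppelt \cite{ns} study which homomorphism counts are determined by classes closed under clique-sums.

Subgraph counts can be weaker than the homomorphism counts in their expansion \cite{jin}, so Theorem~\ref{thm:solid} needs a different construction. Le and Weber \cite{le} showed that edge-level cycle counts gain power when the maximum length grows. Theorem~\ref{thm:solid} shows that every missing cycle adds power, including the shorter ones. Pairs separated by GSN-e but not by GSN-v with the same patterns were found experimentally in \cite{brec}.

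\runin{Reconstruction.} N\'ydl \cite{nydl} proved that, for every $\epsilon>0$, unrooted counts of subgraphs with $(1-\epsilon)n$ vertices do not determine all graphs. His result motivates Theorem~\ref{thm:univ}, which also allows roots and any fixed level of refinement. Hartman et al.\ \cite{hartman} ask which pattern size makes vertex-rooted counts determine a graph. By Theorem~\ref{thm:univ}, the worst case requires $(1-o(1))n$.

\section{Conclusion}

We have found the exact size below which no collection can replace a given pattern, at every level of the WL hierarchy. We have also found all redundant patterns for GSN-e with solid collections. Two questions remain open. We do not decide redundancy for a general $\cH\subsetneq\cG_k$ when $\kappa_d(F)\le k$, and we do not remove the Reconstruction Conjecture from the universality result of \cite{gsn}.

\appendix
\section{Deferred Proofs}

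\subsection{Proof of Theorem~\ref{thm:count} and Theorem~\ref{thm:main}(ii)}\label{app:count}

\noindent\textbf{Sufficiency.} Suppose that every heavy cell of $X$ has a page with at most $k$ vertices. Call a connected induced subgraph $X'$ a \emph{spine} if, for every component $C$ of $X-X'$, the set $\cN(C)$ is a small clique and $|C\cup\cN(C)|\le k$. The graph $X$ is itself a spine. Let $X'$ be a minimal one.

By Lemma~\ref{lem:cells}(a), the cells of $X'$ are cells of $X$. Suppose that one of them, $B$, is heavy, and let $R\cup D$ be a page of $B$ in $X$ with at most $k$ vertices. Every component of $X-X'$ avoids $R$, so it either lies in $D$ or is disjoint from and non-adjacent to $D$. Since $R$ is a clique, $X'-D$ is connected. So $X'-D$ is a smaller spine, a contradiction. Hence $X'$ has treewidth at most $d$.

Now $\hom_X$ is a sum over homomorphisms from $X'$, each weighted by the product over $C$ of the numbers of extensions to $C$. If $j=2$ and $\cN(C)$ is one vertex, first add one of its neighbours in $C$ to $X'$ as a pendant vertex. Each factor is then a rooted homomorphism count of a member of $\cG_k$, so it is a linear combination of features. By (W2), $\hom_X$ is counted.

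\runin{Theorem~\ref{thm:main}(ii).} Let $\kappa_d(F)\le k$, and let $(X,K)$ occur in the expansion of a rooted count of $F$. All pages of heavy cells of $X$ have at most $k$ vertices. By Lemma~\ref{lem:cells}(c), the argument above works with spines that contain $K$. By (W2), the features of $F$ agree in all winning positions of the game for $\cG_k$. A winning strategy therefore remains winning when they are added.

\runin{Necessity.} Let $X$ be in the support of $f$, with a heavy cell $B$ all of whose pages have more than $k$ vertices. Since $B$ has treewidth above $d$, it has a haven \cite{st}: a choice of a component $\beta_B(K)$ of $B-K$ for each $|K|\le d+1$, such that $\beta_B(K')\subseteq\beta_B(K)$ whenever $K\subseteq K'$. For $K\subseteq V(X)$ with $|K|\le d+1$, let $\beta(K)$ be the component of $X-K$ containing $\beta_B(K\cap B)$. This choice is monotone in the same way. If $K$ is a root, then $\beta(K)\supseteq B-K$, so $\beta(K)$ contains the set $D(B,R)$ of Lemma~\ref{lem:cells}(c). Thus
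\begin{equation}\label{eq:big}
|\beta(K)|>k-j\qquad\text{for every root $K$ of $X$}.
\end{equation}

Let $E(v)$ be the set of edges at $v$. For $p\in\mathbb F_2^{V(X)}$, the graph $G_p$ has vertices $(v,\sigma)$ with $\sigma\in\mathbb F_2^{E(v)}$ and $\sum\sigma=p(v)$. These form the \emph{fibre} of $v$. Join $(v,\sigma)$ and $(v',\sigma')$ if $vv'$ is an edge and $\sigma(vv')=\sigma'(vv')$. \emph{Flipping} an edge set $\Phi$ adds $1$ to all coordinates in $\Phi$. This is an isomorphism $G_p\to G_{p+\partial\Phi}$, where $\partial\Phi$ records the degrees in $\Phi$ modulo 2. Write $G_a$ when $p$ is the indicator of a vertex $a$.

We have $\hom_X(G_0)>\hom_X(G_a)$ \cite{roberson}. Indeed, the homomorphisms to $G_a$ above a fixed endomorphism of $X$ solve a linear system, and those to $G_0$ solve its homogeneous version. Above the identity the system for $G_a$ is inconsistent.

For any graph $Q$, let $\tilde G_p=G_p\times Q$ be the categorical product. Fibres and flips carry over. We claim:
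\begin{equation}\label{eq:feat}
\text{a root $\bu$ above $K$ has the same features in $\tilde G_0$ and $\tilde G_a$ whenever $a\in\beta(K)$.}
\end{equation}
Sort the rooted embeddings of a pattern in $\cG_k$ by their projection to $X$. By \eqref{eq:big}, a given projection misses some $b\in\beta(K)$. Flipping an $a$--$b$ path in $\beta(K)$ maps $\tilde G_a$ to $\tilde G_b$, fixes $\bu$ and preserves projections. Outside the fibre of $b$, the graphs $\tilde G_b$ and $\tilde G_0$ coincide. This proves \eqref{eq:feat}.

Fix $a_0\in V(X)$ and play on $\tilde G_0$ and $\tilde G_{a_0}$. Let $K$ be the set of vertices of $X$ whose fibres hold pebbles. Duplicator maintains a vertex $a\in\beta(K)$ and a flip $g:\tilde G_a\to\tilde G_{a_0}$ that sends each pebbled vertex of $\tilde G_0$ to its partner. By \eqref{eq:feat} and monotonicity, such a position is a partial isomorphism that preserves features.

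The invariant survives when a pair is lifted, after which $|K|\le d$. For each $v\in V(X)$, Duplicator chooses $a_v\in\beta(K\cup\{v\})$. She maps the fibre of $v$ by the flip of an $a_v$--$a$ path in $\beta(K)$, followed by $g$. This defines a bijection and restores the invariant wherever Spoiler plays. By (W1), the two graphs are equivalent.

Finally, writing $f=\sum c_{X'}\hom_{X'}$, we have
\[
f(\tilde G_0)-f(\tilde G_{a_0})=\sum_{X'}c_{X'}\bigl(\hom_{X'}(G_0)-\hom_{X'}(G_{a_0})\bigr)\hom_{X'}(Q).
\]
The coefficient of $\hom_X(Q)$ is non-zero. By linear independence, the difference is non-zero for some $Q$.\qed

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

Quotients of stars are stars, which have no cells. Let $D$ be a component of $X-R$. Then $R\cup D$ is a page exactly when it contains a cycle through the vertex or edge $R$, because a shortest such cycle lies in a cell.

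We use one construction twice. Let $v$ be a leaf of the non-star $F$, with neighbour $u$. Some component $C$ of $F-u$ has at least two vertices, and hence at least two non-cut vertices. Fix a neighbour of $u$ in $C$, and let $v^*$ be a non-cut vertex of $C$ different from it.

(a) A page with $n$ vertices exists exactly when $F$ has a non-cut vertex of degree at least two. Otherwise all non-cut vertices are leaves. Take a leaf $v$. Since $F-v^*$ is connected, $v^*$ is also a leaf, and its neighbour is not $u$. Identifying $v$ with $v^*$ creates a non-cut vertex of degree two, and so a page with $n-1$ vertices.

(b) Let $e=uv$. If neither end is a leaf, choose one vertex in each component of $F-u-v$ and identify the chosen vertices. If $v$ is a leaf, identify it with $v^*$ and do the same with the components of $F-u-v-v^*$. In both cases the quotient has $n+1-\comp(F-e^\circ)$ vertices and is a page at the image of $e$.

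For the upper bound, put $r(Z)=|Z|-\comp(Z)$, the number of edges of a spanning forest. It does not increase under taking subgraphs or quotients. Let $R\cup D$ be a page in a quotient, let $e=uv$ be an edge mapped to $R$, and obtain $F'$ by deleting from $F$ all vertices mapped into $R$. Then
\[
|D|-1\le r(F')\le r(F-u-v)=n-2-\comp(F-u-v).
\]
This is the required bound if neither end is a leaf. Suppose that $v$ is a leaf. Its image has a neighbour in $D$, so a deleted vertex other than $u,v$ has a neighbour in $F'$. The second inequality is then strict, and $\comp(F-u)=\comp(F-u-v)+1$ gives the bound.

It remains to find $e$ with $\comp(F-e^\circ)\le n/2$. This is clear for $K_3$. Otherwise a longest path $v_0v_1\dots v_m$ has $m\ge3$. Reversing it if necessary, $v_1$ has at most $(n-2)/2$ adjacent leaves. For $e=v_0v_1$, maximality of the path shows that every component of $F-e^\circ$ not containing $v_2$ is such a leaf.

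(c) Let $X$ be a quotient of treewidth above $d$ with the most vertices. Choose an edge of $F$ above each edge of $X$. Making the identifications only among their ends gives a quotient that contains $X$. By maximality these ends cover $F$, so $n\le|X|^2$. Take a cycle in a heavy cell and partition $X$ into connected parts, each containing one vertex of the cycle. By averaging, the parts belonging to some root on the cycle have at most $2|X|/3$ vertices in total. All other parts lie in the page at this root.\qed

\subsection{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

We hide the sign of a permutation of $m$ long paths, so that a pattern must traverse almost all of them to detect it. Let $m=\lfloor\frac14\log_2n\rfloor$ and let $X$ be the line graph of $K_m$. Its nodes are the pairs $x=\{i<i'\}\subseteq[m]$, and it is $(m-1)$-connected. For $p\in\mathbb F_2^{V(X)}$, define $G_p$ as follows.
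\begin{itemize}
\item The fibre of $x$ consists of \emph{all} $(x,\sigma)$ with $\sigma\in\mathbb F_2^{E(x)}$. Fibres are joined as in Appendix~\ref{app:count}.
\item Add vertices $s_1,\dots,s_m$. For $x=\{i<i'\}$, join $(x,\sigma)$ to $s_i$ if $\sum\sigma=p(x)$, and to $s_{i'}$ otherwise.
\item For each $x=\{i<i'\}$, add a vertex $r_x$ adjacent to $s_i$, $s_{i'}$ and the fibre of $x$.
\item Attach pendant paths to $s_1,\dots,s_m$, with distinct lengths that are at least $L$ and independent of $p$.
\end{itemize}
There are $O(\sqrt n\log^2n)$ vertices outside the paths. So we can reach exactly $n$ vertices with $L=n/m-O(\sqrt n\log n)$. Put $k=(m-6)L=n-O(n/\log n)$. Flips are again isomorphisms $G_p\to G_{p+\partial\Phi}$, and they fix everything outside the fibres.

\runin{Non-isomorphism.} The paths consist of the vertices of degree at most two. An isomorphism $G_0\to G_p$ therefore fixes each $s_i$. It fixes $r_x$, the only common neighbour of $s_i$ and $s_{i'}$, and so it preserves fibres. The images $(x,\sigma_x)$ of the vertices $(x,0)$ satisfy $\sum\sigma_x=p(x)$ and agree on every edge of $X$. Summing gives $\sum_xp(x)=0$. Hence $G_0\not\simeq G_a$ for every node $a$.

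\runin{Equivalence.} Let $\bu$ be a root of $G_0$, let $K$ be the set of nodes whose fibres it meets, and let $a\notin K$. We show that $\bu$ has the same features in $G_0$ and $G_a$. Each vertex belongs to one index $i$ or one pair $x$, so $\bu$ involves at most four indices.

Sort the rooted embeddings of a pattern in $\cG_k$ by the set $I$ of paths on which they reach a depth above $L$. If $|I|\ge2$, the connected image contains more than $L$ vertices of each of these paths. Thus $|I|\le m-6$ in every case. For a given $I$, choose two indices outside $I$ that $\bu$ does not involve, and cut their paths to length $L$ in both graphs. No embedding of class $I$ is lost.

The transposition of the two indices acts on $X$ and maps the cut $G_0$ isomorphically to the cut $G_p$, where $p$ marks the pairs whose order it reverses. The vector $p$ has odd sum and vanishes on $K$. Each fibre vertex $(x,\sigma)$ of $\bu$ goes to some $(x,\sigma')$ with $\sum\sigma'=\sum\sigma$, and the coordinate of an edge inside $K$ is unchanged.

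Choose $\Phi$ to equal $\sigma+\sigma'$ on the edges at each $x\in K$. Extend it so that $\partial\Phi=p+1_a$. This is possible because $X-K$ is connected and the remaining demand is supported there and has even sum. The transposition followed by this flip maps the cut $G_0$ to the cut $G_a$, and it fixes $\bu$ and the uncut paths. It therefore matches the embeddings of class $I$.

For $m>d+2$, Duplicator now wins with the strategy of Appendix~\ref{app:count}. She uses $\beta(K)=X-K$ and the identity outside the fibres.\qed

\subsection{An invariance lemma for GSN-e}\label{app:inv}

From now on $j=2$, $d=1$, and $\cH$ consists of solid patterns. Let $f=\sum c_Xt_X$ be counted by $\GSN_\cH$. Let $N\ge3$ bound the orders of these graphs $X$ and of the members of $\cH$.

Fix a graph $\Gamma$. A \emph{coloured graph} is a graph with a homomorphism to $\Gamma$, and counts between coloured graphs respect colours. Let $\Sigma$ be the set of isomorphism types of coloured solid graphs with at most $N$ vertices. For $z\in\mathbb Q^\Sigma$, define a polynomial and a linear map by
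\[
f(z)=\sum_Xc_X\sum_{\phi:X\to\Gamma}\ \prod_{B\text{ cell of }X}z(B,\phi|_B),
\qquad
(\Lambda z)_{H,R,a,b}=\sum_{\phi:H\to\Gamma,\ \phi(R)=(a,b)}z(H,\phi),
\]
where $\phi$ ranges over homomorphisms and $H\in\cH$.

\begin{lemma}\label{lem:inv}
If $w\in\mathbb Z^\Sigma$ and $\Lambda w=0$, then $f(z+w)=f(z)$ for all $z$.
\end{lemma}

The proof shows that the counts of solid graphs per edge can be varied independently, in the spirit of \cite{els}. The difficulty is that the whole distribution of edge features must be preserved exactly.

\runin{Step 1: gluing at vertices.} A \emph{block} is $K_2$ or a 2-connected graph. The image of a 2-connected graph under an admissible map is 2-connected, by induction on splitting along separating edges.

A \emph{mixture} $Y$ is a formal rational combination of finite coloured graphs, and counts extend to mixtures linearly. Its \emph{histogram} records the number of ordered edges with each pair of colours and each feature vector. Put
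\[
P(Y)=\sum_Xc_X\sum_{\phi:X\to\Gamma}\ \prod_{K\text{ block of }X}t_{(K,\phi|_K)}(Y).
\]
We claim that mixtures with equal histograms have equal values of $P$.

First let $Y$ be a graph with colouring $\chi$. Choose permutations $\pi_y$ of $[M]$ for $y\in V(Y)$. Form $G(Y)$ on $V(\Gamma)\times[M]$ by placing, for each $i\in[M]$, a copy of $Y$ on the vertices $(\chi(y),\pi_y(i))$. The incidence graph of copies and vertices is an arbitrary $M$-fold cover of a fixed finite multigraph. Since free groups are residually finite, we can make its girth exceed $2N$. Taking disjoint unions lets us use the same $M$ for two given graphs.

The copies of $Y$ are then induced and edge-disjoint, and every 2-connected subgraph with at most $N$ vertices lies in one copy. So edges keep their features. Each vertex of colour $a$ plays the role of each $y\in\chi^{-1}(a)$ exactly once, which has two consequences.
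\begin{itemize}
\item The refinement colour of a vertex depends only on its colour $a$ and the histogram of $Y$.
\item A coloured block $K$ with at most $N$ vertices has exactly $t_K(Y)$ admissible maps sending a given vertex to a given vertex of the same colour. Mapping each $X$ block by block gives $f(G(Y))=M\,P(Y)$.
\end{itemize}
Since $f$ is counted, the claim holds for graphs.

Now regard two mixtures with equal histograms as coefficient vectors $m,m'$ over one list of graphs. Let $v$ be a positive multiple of $m'-m$ with integer entries. Disjoint unions give $P(\nu+v)=P(\nu)$ for all integer vectors $\nu$ with large entries, and hence identically. The polynomial $s\mapsto P(m+sv)$ is thus periodic, so it is constant. This proves the claim.

\runin{Step 2: gluing along edges.} Take finitely many coloured graphs $A_i$ and integers $q_i\ge1$. The \emph{piece} $A_i[q_i]$ is the blow-up that replaces each vertex by $q_i$ non-adjacent copies. Let $M$ be divisible by every $q_i^2$.

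Form a finite bipartite multigraph $J$ with $M$ \emph{edge nodes} for each edge of $\Gamma$, and with $M/q_i^2$ \emph{piece nodes} for each $i$, each a copy of $A_i[q_i]$. For each edge $e$ of $A_i$, these copies contain $M$ edges above $e$. Link them bijectively to the $M$ edge nodes of their colour.

Let $\cT$ be the universal cover of $J$, with one tree for each component. Give each node its own copy of its edge or piece, and identify edges along the links. This gives a possibly infinite coloured graph $U$ with tree decomposition $\cT$. The nodes containing both ends of an edge of $U$ are exactly one edge node and its neighbours, so we identify edges with edge nodes. Any two edges of $U$ with the same colours are related by a colour-preserving automorphism. It is built outwards along $\cT$, using that all edges above $e$ in a blow-up are equivalent.

The \emph{type} of an ordered edge consists of its colours and the rooted counts $t_{K,R}$ at it, in both modes, for all coloured blocks $K$ with at most $N$ vertices. Types are local in $\cT$. To see this, let $Z$ be an induced block in $U$ with at most $N$ vertices, and let $\epsilon,\epsilon'$ be edges of $Z$. Every edge node strictly between them separates them, so both its ends lie in $Z$. Their distance is therefore less than $2\binom N2$.

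For a subtree $\cS$, let $U(\cS)$ be the subgraph induced by the vertices in its nodes. By the Helly property of subtrees, an edge lies in $U(\cS)$ exactly when $\cS$ contains its node or a neighbour. So the presence and type of $\epsilon$ in $U(\cS)$ depend only on the part of $\cS$ within distance $N^2$ of $\epsilon$.

We replace $U$ by a finite mixture, using Bethe--Kikuchi inclusion--exclusion \cite{kikuchi}. Let $\cS_\alpha$ be the ball of radius $N^2$ around a node $\alpha$, and put
\[
Y=\frac1M\Bigl(\sum_\alpha U(\cS_\alpha)-\sum_{\alpha\alpha'}U(\cS_\alpha\cap\cS_{\alpha'})\Bigr),
\]
summing over one lift of each node and each link of $J$. Count the edges $\epsilon$ of a given type in $Y$. The covering transformations act freely. We may therefore sum instead over one lift $\epsilon$ of each edge node of $J$, and over \emph{all} nodes and links of its tree.

Pair each $\alpha\ne\epsilon$ with its link $\alpha\alpha'$ towards $\epsilon$. The nodes of $\cS_\alpha\setminus\cS_{\alpha'}$ are at distance above $N^2$ from $\epsilon$, so the two terms cancel. Only $\alpha=\epsilon$ remains, and there $\epsilon$ has the same type as in $U$. Thus, for each ordered edge $(a,b)$ of $\Gamma$, the mixture $Y$ has mass one on the type of the $(a,b)$-edges of $U$. It has mass zero on all other types.

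Consequently, for a coloured block $K$ with at most $N$ vertices, $t_K(Y)$ counts the admissible maps $K\to U$ that send any one given edge to any one given edge of the same colours. Define $z(B)=t_B(Y)\in\mathbb Z_{\ge0}$ for $B\in\Sigma$, and call such a vector $z$ \emph{realisable}. Splitting $K$ along separating edges gives
\begin{equation}\label{eq:prod}
t_K(Y)=\prod_{B\text{ cell of }K}z(B).
\end{equation}
So $P(Y)=f(z)$, and $\Lambda z$ determines the histogram of $Y$. By Step 1,
\begin{equation}\label{eq:real}
f(z)=f(z')\quad\text{for all realisable $z,z'$ with }\Lambda z=\Lambda z'.
\end{equation}

\runin{Step 3: many vectors are realisable.} Let $y$ be the vector $z$ computed in induced mode. An induced solid subgraph of $U$ lies in a single piece. Writing $\mathrm{ind}_B$ for the number of induced embeddings, we get
\[
y(B)=\sum_iq_i^{-2}\,\mathrm{ind}_B(A_i[q_i]).
\]
For connected coloured $X$ with at most $N$ vertices, put
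\[
h(X)=\sum_iq_i^{-2}\hom_X(A_i[q_i])=\sum_iq_i^{|X|-2}\hom_X(A_i).
\]
These counts $\hom_X$ are linearly independent and additive under disjoint unions. So for each $B\in\Sigma$ there are coloured graphs $A_B^0,A_B^1$ that differ in $\hom_B$ and in none of the others.

Let $q=2^L$. For each $B\in\Sigma$ and $0\le\ell<L$, take $2^{|B|-2}-1$ pieces, each freely chosen to be $A_B^0[2^\ell]$ or $A_B^1[2^\ell]$. By expansion in base $2^{|B|-2}$, each $h(B)$ takes $q^{|B|-2}$ values, independently of the others. The remaining $h(X)$ are constant. The difference $y(B)-h(B)$ is a fixed combination of $h(X)$ with $X\prec B$, so we obtain at least $\prod_Bq^{|B|-2}$ distinct vectors $y$. Summing a geometric series in $\ell$ gives $y(B)=O(q^{|B|-2})$.

Both conclusions also hold for $z$ in subgraph mode. The functions $t_K$ for 2-connected coloured $K$ up to a given order span the same space in both modes, since both families are unitriangular in the induced counts of these graphs. By \eqref{eq:prod}, $z$ therefore determines $y$, and $z(B)$ is a fixed combination of products $\prod_{B'\text{ cell of }K}y(B')$ with $|K|\le|B|$. Each product is $O(q^{|B|-2})$, because $\sum_{B'}(|B'|-2)=|K|-2$.

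In either mode, then, the realisable vectors fill a proportion bounded away from zero of an integer box $\Omega=\prod_B[0,Cq^{|B|-2}]$, where $C\ge1$ is independent of $q$.

\runin{Step 4: conclusion.} Suppose that the polynomial $g(z)=f(z+w)-f(z)$ is non-zero. By the Schwartz--Zippel bound, it has $O(|\Omega|/q)$ zeros in $\Omega$. Moreover, $O(|\Omega|/q)$ lines $z+\mathbb Zw$ meet $\Omega$. If $g$ does not vanish on all of such a line, then $f$ is non-constant there, and by \eqref{eq:real} the line has at most $\deg f$ realisable points. So $\Omega$ has only $O(|\Omega|/q)$ realisable points. For large $q$ this contradicts Step 3.\qed

\subsection{Proof of Theorem~\ref{thm:solid}}\label{app:solid}

Cells have minimum degree at least two, and two cells share at most two vertices. So a vertex of a cell that is not a contact lies in no other cell.

\runin{Sufficiency in (i).} In each cell of an $\cH$-tree $X$, choose an edge containing the contacts and delete the other vertices. What remains is connected and has no induced cycle, so it is a tree. The count $t_X$ is a homomorphism count of this tree, weighted by features on its edges. It is counted by (W2).

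\runin{Necessity in (i).} Suppose that $f=\sum c_Xt_X$ is counted and that some $X$ with $c_X\ne0$ is not an $\cH$-tree. Choose such an $X$ with the most vertices and, subject to that, the fewest edges. Let $B$ be a cell violating the definition, let $S$ be its set of contacts, and let $O=V(X)\setminus V(B)$.

Obtain $\Gamma$ from $X$ by blowing up each $s\in S$ into two vertices $s,s'$ inside $B$, where $s'$ has no neighbours in $O$. For $T\subseteq S$, let $\phi_T:B\to\Gamma$ send each $s\in T$ to $s'$ and fix the other vertices. Define
\[
w(B',\phi')=\sum_{T\subseteq S}(-1)^{|T|}\,\bigl|\{\text{isomorphisms }\alpha:B\to B' \text{ with }\phi'\alpha=\phi_T\}\bigr|.
\]
Then $\Lambda w=0$. This is immediate if $B$ is isomorphic to no member of $\cH$. Otherwise every edge of $B$ misses some $s\in S$, and toggling $s$ in $T$ cancels the terms rooted at that edge.

Let $z_\Gamma(B',\phi')$ be $1$ if $\phi'$ is an embedding and $0$ otherwise. By Lemma~\ref{lem:inv}, the derivative of $f$ at $z_\Gamma$ in direction $w$ vanishes:
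\begin{equation}\label{eq:der}
\sum_{(X',\alpha,T,\psi)}(-1)^{|T|}c_{X'}=0.
\end{equation}
Here $c_{X'}\neq0$, $\alpha$ is an isomorphism from $B$ onto a cell of $X'$, and $\psi:X'\to\Gamma$ is a homomorphism with $\psi\alpha=\phi_T$ that is an embedding on all other cells. The same identity holds for $\Gamma-O'$, for every $O'\subseteq O$. By inclusion--exclusion, we may restrict \eqref{eq:der} to maps $\psi$ whose image contains $O$.

If $\alpha(s)$ is not a contact for some $s\in S$, then moving its image between $s$ and $s'$ cancels all terms with this pair $(X',\alpha)$. In the remaining terms $\alpha(S)$ consists of contacts. So $X'$ is not an $\cH$-tree, and $|X'|\le|X|$. Hence $\psi$ maps $X'-\alpha(B)$ bijectively onto $O$.

No $s'$ has a neighbour in $O$, so $T=\emptyset$. Thus $\psi$ is a bijective homomorphism $X'\to X$, and by the choice of $X$ it is an isomorphism. The restricted sum is therefore $c_X$ times a positive integer, a contradiction.

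\runin{Part (ii).} Members of $\cH$ are redundant. For the other listed patterns, the rooted $\hom$-expansions contain only trees and, when $K_3\in\cH$, the triangle. They are redundant by (W1) and (W2).

Let $F$ be any other pattern. The $t$-expansion of the parameter \eqref{eq:mark} arises from that of $\emb_{F,R_F}$ by replacing $t_{X,R}$ with $t_{X^+}$. By (i), it suffices to find a term $(X,R)$ with non-zero coefficient such that $X^+$ is not an $\cH$-tree. We will use the following choice of root. If a cell $B$ is not all of $X$, it has a contact $b$. Taking $R$ in $B-b$ gives $B$ at least three contacts in $X^+$.
\begin{itemize}
\item \emph{$F$ has a cycle.} Take $X=F$, which has coefficient one. Either $F$ is a cell outside $\cH$, or the choice above applies.
\item \emph{$F$ is a tree, subgraph mode.} Identify the ends of a path with three edges. The quotient $X$ has a triangle as its only cell. Since $t_F=\hom_F$ and $|X|=|F|-1$, its rooted $t$-coefficient equals its $\hom$-coefficient, which is non-zero by \eqref{eq:sub}. Either the choice above applies, or $F=P_4$ and $X=K_3\notin\cH$.
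\item \emph{$F$ is a tree, induced mode.} By \eqref{eq:ind} and $t_F=\hom_F$, every $F+e$ has a negative coefficient. If $F=P_3$, take $X=K_3\notin\cH$. If $F$ has a path $a,c,b,b'$, take $X=F+ab$ and $R=(a,c)$. Otherwise $F$ is a star with centre $c$ and at least three leaves $a,b,b'$. Then $t_{F+e}=\hom_{F+e}$ for all $e$, so $X=F+ab+bb'$ with $R=(a,c)$ has a positive coefficient. In the last two cases, the triangle $abc$ is a cell of $X^+$ with three contacts.\qed
\end{itemize}

\end{document}
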